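# Perfect tempering with local transitions: attraction, frustration and graph covers

Claude

*Autonomous unpublished manuscript*

**Abstract:** The perfect tempering algorithm of Møller and Nicholls (1999) needs a bound on the Hastings ratio at each rung of a ladder of distributions, and the product of these bounds governs its cost. We ask how small the product can be when each rung alters a Markov random field only inside a window of diameter $R$. We treat strictly positive binary fields with bounded interactions on graphs of bounded degree, and ladders of strictly positive densities. For attractive interactions the product can be brought within a factor $e^{\epsilon|V|}$ of the normalising constant, with $R$ independent of the number $|V|$ of sites. No decay of correlations is needed, and the graph may be an expander. For pairwise interactions of either sign, with no frustrated cycle of length at most $3R$, the least product is, to the same accuracy, the square root of the normalising constant of an attractive double cover. Extra rungs and auxiliary variables cannot improve on this value. For a spin glass on a regular graph of large girth, local perfect tempering therefore becomes exponentially slow at the tree uniqueness threshold, although for large degree the Gibbs sampler is still fast there.

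**Keywords:** Attractive model; Dominated coupling from the past; Graph cover; Rejection sampling; Simulated sintering; Simulated tempering; Spin glass; Strauss model.

## 1 Introduction

Møller and Nicholls (1999) join a target distribution to a single atom by a ladder of intermediate distributions. Given a bound $K_n$ on the Hastings ratio between levels $n$ and $n+1$, they dominate the level of the tempering chain by a random walk, and so obtain perfect samples. Their Section 4.2 lists ways of building ladders for a target which is a product over cliques: change some interactions, add or remove a variable, redraw the variables affected, or pass through a model with extra variables. Each can be carried out on one small part of the model at a time, and $K_n$ can then be found by inspecting that part.

How good can such a ladder be? We call $\mathcal K=\prod_nK_n$ its *envelope*. The envelope is at least the normalising constant $Z$ of the target, and we shall see that the ratio $\mathcal K/Z$ decides whether the cost is exponential. Write $\mathcal K_R$ for the least envelope when each transition is confined to a window of diameter $R$. Any number of levels is allowed, as are auxiliary variables with finitely many values and arbitrary fixed-level updates. All densities are strictly positive.

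One might expect a phase transition to keep $\mathcal K_R$ far above $Z$. For binary targets with bounded interactions on graphs of bounded degree, the obstacle turns out to be frustration. Our first main result, (P3), is that every attractive target has

$$\log \mathcal K_R\le \log Z+\epsilon|V|$$

once $R$ exceeds a constant which does not depend on $|V|$. Our second, (P6), concerns pairwise targets with no frustrated cycle of length at most $3R$. For the same values of $R$,

$$\tfrac12\log Z_2\le \log\mathcal K_R\le\tfrac12\log Z_2+\epsilon|V|,$$

where $Z_2$ is the normalising constant of a certain attractive model on a double cover of the graph. A local ladder cannot distinguish the target from this cover, and must pay for the cover.

Earlier local samplers, exact or approximate, rest on decay of correlations; see Feng and Yin (2018), whose local rejection step is close to ours, and Ma et al. (2025). Our upper bound passes through the conditional entropy relaxation of Globerson and Jaakkola (2007) and Poulin and Hastings (2011). Convex hierarchies for $\log Z$ are known to converge on dense graphs (Risteski, 2016; Jain et al., 2019). Convergence is also easy on graphs, such as lattices, which fall into bounded pieces when a small fraction of the edges is removed. We know of no earlier convergence result covering all attractive models on all graphs of bounded degree.

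Graph covers are a familiar obstacle to message passing (Ruozzi and Tatikonda, 2013). Ruozzi (2012) showed that no $m$-fold cover of an attractive model has normalising constant above $Z^m$, and the double cover we use is that of Ruozzi and Jebara (2014). We show that covers constrain every local ladder, and that for the targets above they are the only constraint, up to $\epsilon|V|$.

Section 2 contains the general results, Section 3 applies them to the Strauss model and a spin glass, and Section 4 gives a by-product and the limits of what is proved.

## 2 Local Perfect Tempering

Let $\Gamma=(V,E)$ be a finite graph with degrees at most $\Delta$, and let $B(v,r)$ be the ball of radius $r$ about $v$. The unnormalised target is

$$g(x)=\exp\sum_a f_a(x_a),\qquad x\in\{0,1\}^V,$$

where $a$ runs over some non-empty cliques and the $f_a$ are real valued. Put $Z=\sum_xg(x)$. Let $\delta_{a,v}$ be the largest change in $f_a$ caused by flipping $x_v$, and let $M=\max_v\sum_{a\ni v}\delta_{a,v}$.

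### 2.1 Ladders, envelopes and cost

At level $n\in\{0,\dots,N^\star\}$ each site carries a finite set of values, and $h_n$ is a strictly positive density on the product of these sets. A site with only one value carries no variable. At level $0$ every site has one value and $h_0=1$. At level $N^\star$ we have $h_{N^\star}=g$. Neighbouring levels are joined by proposal kernels $k_{n,n+1}$ and $k_{n+1,n}$. Domination requires constants $K_n$ with the following property.

> (C1) For all $x$ at level $n$ and $x'$ at level $n+1$,
> $$h_{n+1}(x')\,k_{n+1,n}(x',x)\le K_n\,h_n(x)\,k_{n,n+1}(x,x').$$

Put $\mathcal K=\prod_nK_n$ and $\Lambda=\mathcal K/Z$. The algorithm of Møller and Nicholls looks back $\tau_\star$ steps, to a time at which the dominating walk is at level $0$. It then runs the tempering chain up to time $L$, and keeps the states at level $N^\star$ seen at times $0,\dots,L$.

> (P1) (a) For any pseudo-prior and any fixed-level updates, if $\Pr\{\tau_\star\le t\}\ge\frac12$ and some state is kept with probability at least $\frac12$, then $t+L+2\ge\sqrt\Lambda$.
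> (b) An exact draw from the target can be made in at most $N^\star\Lambda$ transitions on average.

To prove (a), let $\pi$ be the pseudo-prior and $c_n=\sum_xh_n(x)$. The walk has equilibrium $Q^D_n\propto\pi_nK_0\cdots K_{n-1}$, and the level of the tempering chain has equilibrium $Q^N_n\propto\pi_nc_n$. Hence

$$Q^D_0\,Q^N_{N^\star}\le\frac{Q^D_0}{Q^D_{N^\star}}\,\frac{Q^N_{N^\star}}{Q^N_0}=\frac1\Lambda .$$

If $\tau_\star\le t$, a stationary copy of the walk, driven by the same random numbers, visits $0$ during $[-t,0]$. So $(t+1)Q_0^D\ge\frac12$. Likewise $(L+1)Q^N_{N^\star}\ge\frac12$. Thus $(t+1)(L+1)\ge\Lambda/4$, which gives (a).

For (b), climb from the atom. Accept each move with probability equal to the left side of (C1) divided by the right, and start again after a rejection. By induction a climb reaches the state $x$ at level $n$ with probability $h_n(x)/(K_0\cdots K_{n-1})$. It therefore succeeds with probability $1/\Lambda$, and then ends in an exact draw.

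We say that a ladder has *range* $R\ge1$ if it satisfies the next condition.

> (C2) For each $n<N^\star$ there are sets $C\subseteq A\subseteq V$, with $A$ of diameter at most $R$ in $\Gamma$, such that:
> (a) the two levels have the same value sets outside $C$, and both kernels leave $x_{V\setminus C}$ unchanged;
> (b) $h_n=u\varphi$ and $h_{n+1}=u\varphi'$, where $u,\varphi,\varphi'$ are positive, $u$ depends only on $x_{V\setminus C}$, and $\varphi,\varphi'$ depend only on $x_A$.

A transition may thus rewrite the interactions in the window $A$, and may create, delete or redraw variables whose interactions all lie in $A$. Let $\mathcal K_R$ be the infimum of $\mathcal K$ over ladders of range $R$.

### 2.2 Covering graphs

An *$m$-fold cover* of $\Gamma$ is a graph $\tilde\Gamma$ with an $m$-to-one map onto $\Gamma$ which carries the neighbours of each vertex bijectively to the neighbours of its image. Call the cover *$R$-faithful* if every closed walk in $\Gamma$ of length at most $3R$ lifts only to closed walks. Each clique $a$ then has $m$ copies in $\tilde\Gamma$. Placing $f_a$ on each copy gives a density $\tilde g$, with normalising constant $\tilde Z$.

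> (P2) For every $R$-faithful $m$-fold cover, $\mathcal K_R\ge\tilde Z^{1/m}$.

We prove this by lifting the whole ladder. Let $A$ have diameter at most $R$. Call two vertices above $A$ equivalent if their distance in $\tilde\Gamma$ is at most $R$. By faithfulness this is an equivalence relation, and each class contains exactly one vertex above each site of $A$. We call the $m$ classes the *sheets* over $A$. They restrict to the sheets over any non-empty subset of $A$.

Call a function *local* if it is a sum of terms $F_A(x_A)$ with each $A$ of diameter at most $R$. Its lift is obtained by evaluating each term on all $m$ sheets and adding.

The lift does not depend on the representation. To see this, fix a reference value at each site. By Möbius inversion every function $F$ is uniquely a sum of terms $F^D(x_D)$, $D\subseteq V$, each vanishing when some site of $D$ takes its reference value. These terms are linear in $F$, and a function of $x_A$ has only terms with $D\subseteq A$. Every representation therefore gives the same lift, namely $mF^\emptyset$ plus the sum of the other $F^D$ over their sheets.

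Now take a ladder of range $R$. If $\log h_n$ is local, then by (C2b) so is $\log u$, and fixing $x_C$ gives a representation of $\log u$ which avoids $C$. Hence $\log h_{n+1}$ is local, and by induction this holds at every level. The lifted densities satisfy

$$\tilde h_n=\tilde u\prod_{j=1}^m\varphi(x_{A_j}),\qquad \tilde h_{n+1}=\tilde u\prod_{j=1}^m\varphi'(x_{A_j}),$$

where $A_1,\dots,A_m$ are the sheets over $A$, and $\tilde u$ involves no variable above $C$.

Sum (C1) over $x_C$ and $x'_C$ and cancel $u$. For every value of $x_{A\setminus C}$ this gives

$$\sum_{x'_C}\varphi'\le K_n\sum_{x_C}\varphi .$$

The sheets are disjoint, so $\sum\tilde h_{n+1}\le K_n^m\sum\tilde h_n$. Since $\tilde h_0=1$ and $\tilde h_{N^\star}=\tilde g$, we obtain $\tilde Z\le\mathcal K^m$, as required.

### 2.3 Attractive targets

The target is *attractive* if the following holds.

> (C3) Each $f_a$ is supermodular: $f_a(x\vee y)+f_a(x\wedge y)\ge f_a(x)+f_a(y)$.

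Single-site terms are unrestricted by (C3), so external fields may have mixed signs. For $\epsilon>0$ put

$$T=\lceil (M+1)^2/\epsilon^2\rceil,\qquad \rho=37\,T(\Delta+1)^{2T},\qquad R_\epsilon=2\rho. \tag{1}$$

> (P3) Under (C3), $\ \log Z\le\log\mathcal K_R\le\log Z+\epsilon|V|$ for all $R\ge R_\epsilon$. The upper bound holds even if the infimum is restricted to ladders with $2|V|$ transitions and no auxiliary variables.

The lower bound is (P2) with $m=1$. For the upper bound we first bound $\mathcal K_R$ by a convex programme. We then construct random linear functions which lie above the $f_a$, and use them to bound the value of the programme. Throughout, fix any ordering of $V$.

#### 2.3.1 A convex programme

A *consistent family* $\mu$ assigns to each $v$ a probability distribution $\mu_v$ on $\{0,1\}^{B(v,\rho)}$, any two of which agree on their common sites. It need not come from a distribution on $\{0,1\}^V$. Every set $D$ contained in one of these balls has a well defined marginal $\mu_D$. For $u\in D$, let $\mathcal S(u|D)$ be the conditional entropy under $\mu_D$ of $X_u$ given the variables of $D$ which precede $u$. Enlarging $D$ cannot increase it. Put

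$$\Psi(\mu)=\sum_a\mathsf E_\mu f_a+\sum_v\mathcal S(v|B(v,\rho)),\qquad \Psi^*(g)=\max_\mu\Psi(\mu).$$

This is the relaxation of Globerson and Jaakkola (2007). Its dual solutions can be read as ladders.

> (P4) For any target, attractive or not, $\log\mathcal K_{2\rho}\le\Psi^*(g)$.

Assign each clique to one of its sites, and let $F_v$ be the sum of the $f_a$ assigned to $v$. Let $q_v$ be a strictly positive conditional distribution for $x_v$ given the earlier variables in $B(v,\rho)$. Let $\lambda_{vu}$ be any real function of the variables in $B(v,\rho)\cap B(u,\rho)$. Then

$$\psi_v=F_v-\log q_v+\sum_u(\lambda_{vu}-\lambda_{uv})$$

depends only on $B(v,\rho)$, and

$$g=\prod_vq_v\,\prod_ve^{\psi_v}. \tag{2}$$

Consider $\sum_v\mathsf E_{\mu_v}\psi_v$, where the $\mu_v$ are now arbitrary distributions on the balls. It is linear in $\mu$, which ranges over a compact convex set, and it is continuous and convex in $(q,\lambda)$. Its infimum over $(q,\lambda)$ is $\Psi(\mu)$ if $\mu$ is consistent, and $-\infty$ otherwise. The minimax theorem (Sion, 1958) gives

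$$\inf_{q,\lambda}\ \sum_v\max_x\psi_v(x)=\Psi^*(g).$$

Given $(q,\lambda)$, build a ladder from Eq. (2). The first $|V|$ transitions create the variables in order, drawing $x_v$ from $q_v$, and their reversals delete them. These have $K_n=1$. The remaining $|V|$ transitions keep the state and multiply the density by one factor $e^{\psi_v}$ each. These have $K_n=\max e^{\psi_v}$. Each window is a ball of radius $\rho$, so (P4) follows.

#### 2.3.2 Random linear majorants

Assume (C3). Subtracting constants, which shifts $\Psi^*$ and $\log Z$ equally, we may suppose $f_a(0)=0$.

Let $\xi_v$, $v\in V$, be independent with $\Pr\{\xi_v>z\}=1/(1+e^z)$. Write $\xi_{\le v}$ for the variables up to and including $v$. Among events of probability $p$, the expectation of $\xi_v$ on the event is greatest for the upper tail, where it is

$$\int_0^p\log\frac{1-z}{z}\,dz=-p\log p-(1-p)\log(1-p). \tag{3}$$

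Suppose each $\sigma_v\in\{0,1\}$ is a function of $\xi_{\le v}$. Then $\xi_v$ is independent of the earlier $\sigma_u$. By Eq. (3), $\mathsf E\,\xi_v\sigma_v$ is at most the conditional entropy of $\sigma_v$ given them. The chain rule for entropy and Gibbs' inequality give

$$\mathsf E\Big[\log g(\sigma)+\sum_v\xi_v\sigma_v\Big]\le\log Z. \tag{4}$$

This way of trading entropy for noise is known from dynamic discrete choice (Rust, 1987) and from perturbation methods (Hazan and Jaakkola, 2012).

> (P5) There are functions $w_{a,v}(\xi)$, $v\in a$, with $|w_{a,v}|\le\delta_{a,v}$, such that:
> (a) $w_{a,v}$ depends only on the $\xi_u$ with $u\in B(v,T)$;
> (b) $f_a(x_a)\le\sum_{v\in a}w_{a,v}(\xi)\,x_v$ for all $x$ and $\xi$;
> (c) with $W_v=\sum_{a\ni v}w_{a,v}$ and $\ell_v=\mathsf E\big(\xi_v+\mathsf E[W_v|\xi_{\le v}]\big)^+$,
> $$\sum_v\ell_v\le\log Z+\frac{(M+2)|V|}{2\sqrt T}.$$

We use the greedy vectors of Lovász (1983). Identify binary configurations with sets. Given $y\in[0,1]^V$, list the sites of $a$ as $v_1,v_2,\dots$ in decreasing order of $y$, breaking ties by the ordering of $V$. Put

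$$\gamma_{a,v_i}(y)=f_a(\{v_1,\dots,v_i\})-f_a(\{v_1,\dots,v_{i-1}\}).$$

Then $|\gamma_{a,v}|\le\delta_{a,v}$. Build any subset of $a$ by adding its sites in the listed order. By (C3) the increment at $v_i$ is at most $\gamma_{a,v_i}(y)$, with equality when the subset is an initial segment of the list. Level sets of $y$ are initial segments, so

$$f_a(x_a)\le\sum_{v\in a}\gamma_{a,v}(y)x_v,\qquad \int_0^1f_a(\{v\in a:y_v>\theta\})\,d\theta=\sum_{v\in a}\gamma_{a,v}(y)y_v. \tag{5}$$

Set $\eta=1/\{2(M+2)\sqrt T\}$ and $y^0_v=\frac12$. For $t=0,\dots,T-1$ define

$$G_v^t=\xi_v+\mathsf E\Big[\sum_{a\ni v}\gamma_{a,v}(y^t)\,\Big|\,\xi_{\le v}\Big],\qquad y_v^{t+1}=\min\{1,\max\{0,\ y_v^t+\eta G_v^t\}\}.$$

Let $w_{a,v}$ be the average of $\gamma_{a,v}(y^t)$ over these $T$ values of $t$. Then (b) follows from Eq. (5).

Since the $\xi_u$ are independent, conditioning on $\xi_{\le v}$ merely integrates some of them out. By induction, $\gamma_{a,v}(y^t)$ and $y_v^{t+1}$ depend only on the $\xi_u$ in $B(v,t)$. This proves (a).

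For (c), note that $y^t_v$ is a function of $\xi_{\le v}$. Apply Eq. (4) to $\sigma_v=\mathbb I_{y_v^t>\theta}$ and integrate over $\theta\in[0,1]$. By Eq. (5),

$$\sum_v\mathsf E\,G_v^ty_v^t\le\log Z. \tag{6}$$

We next use the regret bound for projected gradient steps (Zinkevich, 2003). For $z\in\{0,1\}$,

$$(y_v^{t+1}-z)^2\le(y_v^t-z)^2+2\eta G_v^t(y_v^t-z)+\eta^2(G_v^t)^2 .$$

Sum over $t$, and choose $z=1$ exactly when $\sum_tG_v^t>0$. This gives

$$\Big(\frac1T\sum_tG_v^t\Big)^+\le\frac1T\sum_tG_v^ty_v^t+\frac1{8\eta T}+\frac{\eta}{2T}\sum_t(G_v^t)^2 .$$

The left side has mean $\ell_v$. Also $\mathsf E(G_v^t)^2\le(M+2)^2$, since $\mathsf E\xi_v^2=\pi^2/3<4$. Taking expectations, summing over $v$ and using Eq. (6) proves (c).

#### 2.3.3 Bounding the programme

Let $\mu$ be a consistent family. If $\mu$ came from a distribution on $\{0,1\}^V$, we could generate it sequentially from $\xi$ and apply (P5) at once. Instead we generate it separately in each ball, and show that nearby balls give almost the same coupling.

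For a set $D$ inside a ball of radius $\rho$, let $p_u^D$ be the conditional probability under $\mu_D$ that $X_u=1$, given the earlier variables of $D$. Define a joint law $\mathsf P_D$ for $\xi$ and $X_D$ by taking the sites of $D$ in order and setting

$$X_u=1\quad\text{if and only if}\quad\xi_u>\log\frac{1-p_u^D}{p_u^D}.$$

This is the Knothe–Rosenblatt coupling, which Gozlan et al. (2021) use to prove the four functions theorem. Under $\mathsf P_D$ we have $X_D\sim\mu_D$, and $X_u$ is a function of $\xi_{\le u}$. By Eq. (3),

$$\mathsf E_D\,\xi_uX_u=\mathcal S(u|D). \tag{7}$$

We claim that, for $S\subseteq D\subseteq D'$, the laws of $(X_S,\xi_S)$ under $\mathsf P_D$ and $\mathsf P_{D'}$ differ in total variation by at most

$$\Big(2|S|\sum_{u\in S}\{\mathcal S(u|D)-\mathcal S(u|D')\}\Big)^{1/2}. \tag{8}$$

Draw $X$ from $\mu_{D'}$ and use it for both laws. Given $X$, the $\xi_u$ are independent under either law, each being conditioned on a tail. Write $p=p_u^D$ and $p'=p_u^{D'}$.

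Given the earlier variables of $D'$, the event $X_u=1$ has probability $p'$. On that event the two laws of $\xi_u$ are at distance $|p-p'|/\max(p,p')$. The case $X_u=0$ is symmetric. So the two versions of $\xi_u$ can be coupled to differ with probability at most $2\mathsf E|p-p'|$. By Pinsker's inequality,

$$2\,\mathsf E(p-p')^2\le\mathcal S(u|D)-\mathcal S(u|D').$$

Summing over $u\in S$ and applying the Cauchy–Schwarz inequality gives the bound (8).

Now fix an integer $r$ with $T<r\le\rho$. Put $D_v=B(v,r)$ and $D_a=\bigcap_{v\in a}B(v,r)$. Since $a$ is a clique,

$$B(v,T)\subseteq B(v,r-1)\subseteq D_a\subseteq D_v\qquad\text{for }v\in a.$$

Let $\tau_v(r)$ be the quantity (8) for $S=B(v,T)$, $D=B(v,r-1)$ and $D'=D_v$. It also bounds (8) when $D$ is replaced by $D_a$. By (P5b), and then (P5a),

$$\mathsf E_\mu f_a\le\sum_{v\in a}\mathsf E_{D_a}w_{a,v}X_v\le\sum_{v\in a}\big\{\mathsf E_{D_v}w_{a,v}X_v+2\delta_{a,v}\tau_v(r)\big\}.$$

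By Eq. (7), $\mathcal S(v|B(v,\rho))\le\mathsf E_{D_v}\xi_vX_v$. Adding these inequalities,

$$\Psi(\mu)\le\sum_v\mathsf E_{D_v}\big[(\xi_v+W_v)X_v\big]+2M\sum_v\tau_v(r).$$

Since $X_v$ is a function of $\xi_{\le v}$, we may replace $W_v$ by $\mathsf E[W_v|\xi_{\le v}]$. Since $X_v\in\{0,1\}$, the $v$th expectation is then at most $\ell_v$.

It remains to choose $r$. The entropies telescope, as in correlation rounding (see Jain et al., 2019), so that

$$\sum_{r=T+1}^{\rho}\tau_v(r)^2\le2|B(v,T)|^2\log2\le2(\Delta+1)^{2T}\log 2 .$$

Averaging over $r$, and using $2\sqrt{2\log2}<2.4$, we find

$$\Psi^*(g)\le\sum_v\ell_v+\frac{2.4\,M(\Delta+1)^T}{\sqrt{\rho-T}}\,|V|. \tag{9}$$

By Eq. (1) the last term is at most $0.4M|V|/\sqrt T$. With (P5c) this gives

$$\Psi^*(g)\le\log Z+\frac{(M+1)|V|}{\sqrt T}\le\log Z+\epsilon|V|. \tag{10}$$

Together with (P4), this completes the proof of (P3).

### 2.4 Pairwise targets

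Suppose that every clique in the target is a site or an edge. Call an edge *negative* if its function is not supermodular, and positive otherwise. A cycle is *frustrated* if it has an odd number of negative edges.

Form a double cover on $V\times\{0,1\}$ as follows. For a positive edge $uv$, join $(u,i)$ to $(v,i)$. For a negative edge, join $(u,i)$ to $(v,1-i)$. Let $\tilde g$ be the lifted target and $Z_2$ its normalising constant. Exchanging the values $0$ and $1$ at all sites $(v,1)$ makes $\tilde g$ attractive, and changes none of $\Delta$, $M$, $Z_2$ and $\Psi^*(\tilde g)$.

> (P6) Let $R\ge1$, and suppose no frustrated cycle has length at most $3R$. Then $\log\mathcal K_R\ge\frac12\log Z_2$. If also $R\ge R_\epsilon$, then
> $$\log\mathcal K_R\le\tfrac12\log Z_2+\epsilon|V|.$$

A closed walk with an odd number of negative steps contains a frustrated cycle which is no longer than the walk. The double cover is therefore $R$-faithful, and (P2) gives the lower bound.

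For the upper bound, order the sites of the cover by their images in $V$, breaking ties arbitrarily. As $2\rho\le R$, each ball of radius $\rho$ in the cover maps bijectively onto the corresponding ball in $\Gamma$, and the order is preserved. A consistent family on $\Gamma$ thus pulls back to a consistent family on the cover, with twice the value of $\Psi$. By (P4), and Eq. (10) applied to the cover,

$$\log\mathcal K_R\le\Psi^*(g)\le\tfrac12\Psi^*(\tilde g)\le\tfrac12\log Z_2+\epsilon|V|.$$

## 3 Examples

### 3.1 The Strauss model on a graph

Let $g(x)=\lambda^{|x|}\gamma^{s(x)}$ with $\lambda,\gamma>0$, where $|x|$ counts occupied sites and $s(x)$ counts edges with both ends occupied. For $\gamma<1$, the analogue of the ladder used by Møller and Nicholls starts from independent sites and lowers $\gamma$ with the state held fixed. Taken one edge at a time it has range $1$, and its envelope is $(1+\lambda)^{|V|}$.

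For $\gamma\ge1$ the model is attractive. For $\gamma<1$ every edge is negative, and the double cover is the bipartite double of $\Gamma$. If $\Gamma$ is bipartite, this is two copies of $\Gamma$ and $Z_2=Z^2$. In both cases (P3), (P6) and (P1b) give exact draws in $O(|V|e^{\epsilon|V|})$ transitions of bounded range, for any fixed $\epsilon$, $\lambda$, $\gamma$ and $\Delta$.

Suppose instead that $\gamma<1$ and that $\Gamma$ merely has no odd cycle of length at most $3R$. Leaving one side of the bipartite double empty shows that $Z_2\ge(1+\lambda)^{|V|}$. Hence no ladder of range $R$ has an envelope below the square root of the naive one, however small $Z$ may be.

### 3.2 A spin glass

Let $\Gamma$ be $\Delta$-regular with $\Delta\ge3$. Write $\sigma_v=2x_v-1$, and take

$$g=\exp\Big(\beta\sum_{uv\in E}\omega_{uv}\sigma_u\sigma_v\Big),\qquad\beta>0,\quad\omega_{uv}=\pm1 .$$

> (P7) (a) Suppose $(\Delta-1)\tanh\beta\le1$. Along any sequence in which $R\to\infty$ and the girth exceeds $3R$, we have $\log(\mathcal K_R/Z)=o(|V|)$, whatever the signs.
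> (b) Suppose $(\Delta-1)\tanh\beta>1$, and let the signs be independent and uniform. There is $\kappa=\kappa(\beta,\Delta)>0$ such that, with probability at least $1-e^{-\kappa|V|}$, we have $\mathcal K_R/Z\ge e^{\kappa|V|}$ for every $R$ less than a third of the girth.

Put $\Phi=\log2+\frac\Delta2\log\cosh\beta$. In case (a), the Ising model on the $\Delta$-regular tree has a unique Gibbs measure at every $\beta'\le\beta$ (Georgii, 2011, Chapter 12). On a tree the signs can be removed by flipping spins. So as the girth grows, the mean of $\omega_{uv}\sigma_u\sigma_v$ at $\beta'$ tends to $\tanh\beta'$, uniformly over edges and signs. Integrating over $\beta'$ gives $\log Z=|V|(\Phi+o(1))$. The girth of the cover is at least that of $\Gamma$, so $\frac12\log Z_2$ has the same form. Now apply (P6).

In case (b), $Z_2$ is the normalising constant of a ferromagnet on a $\Delta$-regular graph with $2|V|$ sites. Ruozzi (2012) proved that, for an attractive binary model, the Bethe functional at any locally consistent marginals is at most the logarithm of the normalising constant.

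Take the edge marginal $\{1+b(\sigma+\sigma')+c\sigma\sigma'\}/4$, with $c=\tanh\beta$ and $b$ small. Write $\mathcal S_{\rm edge}$ and $\mathcal S_{\rm site}$ for the entropies of this marginal and of one spin. The Bethe functional per site is

$$\frac\Delta2\big(\beta c+\mathcal S_{\rm edge}\big)-(\Delta-1)\mathcal S_{\rm site}=\Phi+\frac{(\Delta-1)c-1}{2(1+c)}\,b^2+O(b^4).$$

For small $b\ne0$ this equals $\Phi+2\kappa$ with $\kappa>0$, and (P6) gives $\log\mathcal K_R\ge|V|(\Phi+2\kappa)$. On the other hand, the mean of $Z$ over the signs is $e^{\Phi|V|}$. Markov's inequality completes the proof.

The target in (b) need not be hard to sample. Take graphs whose girth is of order $\log|V|$. The randomly signed adjacency matrix then has norm at most $2\sqrt{\Delta-1}+o(1)$ with high probability (Mohanty et al., 2020). The Gibbs sampler mixes in polynomial time when the spectrum of the interaction matrix lies in an interval of fixed length less than one (Eldan et al., 2022). So it is fast throughout the range

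$$\operatorname{artanh}\frac1{\Delta-1}<\beta<\frac1{4\sqrt{\Delta-1}},$$

which is non-empty for $\Delta\ge18$. Yet by (P1a), perfect tempering needs of order $e^{\kappa|V|/2}$ updates or more on every ladder whose range is below a third of the girth. Such windows may contain a power of $|V|$ sites, and using the fast Gibbs sampler as a fixed-level update does not help.

## 4 Discussion

### 4.1 A local formula for the normalising constant

The proofs of (P4), (P5) and Eq. (9) hold for all integers $\rho>T\ge1$. Letting $\rho\to\infty$, we find that an attractive target with $f_a(0)=0$ satisfies

$$\log Z\le\sum_v\ell_v\le\log Z+\frac{(M+2)|V|}{2\sqrt T}.$$

Each $\ell_v$ is determined by the model and the ordering within distance $T+1$ of $v$. Averaging over a uniformly random ordering removes the dependence on the ordering. Thus $|V|^{-1}\log Z$ is determined, to within $(M+2)/(2\sqrt T)$, by the frequencies of neighbourhoods of that radius.

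Results of this kind were obtained on locally tree-like graphs by Dembo and Montanari (2010), for ferromagnets in a field of one sign, and by Sly and Sun (2014), for homogeneous two-state models on regular bipartite graphs. Here the graph and the signs of the fields are arbitrary.

### 4.2 Conclusions

For binary pairwise targets without short frustrated cycles, (P6) determines the exponential growth rate of the best local envelope as the range grows. The bound is attained by ladders which add each variable once and then reweight. In this setting, longer ladders and auxiliary variables gain nothing in the limiting rate.

The upper bounds are structural rather than practical. They give subexponential cost, not polynomial cost, and the loss per site which we prove decays only as $(\log R)^{-1/2}$. We do not know the true rate. The lower bounds apply only to ladders satisfying (C2), so constants $K_n$ obtained by a global argument may escape them. Hard constraints, variables with more than two values, and matching bounds in the presence of short frustrated cycles are not treated.
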